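\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exm}{Example}
\renewcommand{\thelem}{S\arabic{lem}}
\def\f{Fr\'echet }
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}

\title{\bf Learning the Manifold in \f Regression:\\ Minimax Rates and the Price of Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models for random objects often assume that the conditional \f means lie on a low-dimensional manifold, around which the responses scatter with non-vanishing noise. We determine how accurately this manifold can be learned. Suppose that it has dimension $r$ and smoothness $s\ge2$, and that the regression function is $\beta$-H\"older in $p$ predictors, $\beta\le1$. For responses in a convex ball of a sphere, of a hyperbolic space or of many other curved spaces, the minimax Hausdorff risk is of exact order
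\[
\Big(\frac{\log n}{n}\Big)^{s/(2s+r)}+\Big(\frac{\log n}{n^{r+1}}\Big)^{1/(2+r/s+rp/\beta)}.
\]
This is polynomially smaller than the nonparametric regression rate. It is attained in every smooth Riemannian geometry by an estimator that removes the regression error with determinants of $r+1$ neighboring responses, without knowledge of the design or the noise law. The lower bound uses alternatives that no $r$ responses can distinguish. The second term is caused by curvature, since flat spaces admit a faster rate. If the curvature is only assumed to be bounded, the manifold is as hard to learn as the regression function, up to logarithms.
\end{abstract}

\section{Introduction}
\f regression relates a random object in a metric space to Euclidean predictors through its conditional \f mean \citep{pm19,sch22}. Directions, shapes, covariance matrices and distributions are typical responses. Although such objects have many degrees of freedom, their systematic variation may be confined to a manifold $\M$ of small dimension. This manifold is the set of mean objects that the predictors can produce.

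\citet{izm25} built deep \f regression on this premise. They apply ISOMAP \citep{ten00} to the responses, regress the resulting coordinates on the predictors, and map the fitted coordinates back to objects. A distinctive feature of their model is that only the conditional means lie on $\M$, and the responses do not. Their theory postulates that the manifold step nevertheless succeeds, with a bias $u_n\to0$, and they leave the size of $u_n$ as an open problem. Later neural methods dispense with the manifold \citep{zim26,kcd25,mlm26}, so the question of whether it can be learned has remained unanswered.

The responses alone do not suffice. Their law does not identify $\M$, and the postulated bound on the bias can fail for every algorithm that ignores the predictors (Proposition~\ref{prop:no}). With the predictors, one can estimate the regression function and report its range, which inherits the slow rate of nonparametric regression. But an error that moves a fitted value along $\M$ does no harm to the estimate of $\M$. The question is how much this can be exploited.

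Existing theory for manifold estimation concerns samples on or very near the manifold \citep{al19,ty25}, or additive noise with a known law, where Gaussian noise leads to logarithmic rates \citep{gen12}. \citet{wm26} consider a manifold in the predictor space. For Euclidean responses our problem is locally a regression on generated covariates. Upper bounds for such regressions are due to \citet{mrs12} and \citet{wu26}, and the latter leave minimax lower bounds open. Curved spaces add a different difficulty. The expected score depends on the noise law through the Hessian of the \f function, which also enters the bias expansions of \citet{mi26}. This Hessian converts tangential errors into normal ones.

We make three contributions. First, we construct an estimator of $\M$ that is polynomially more accurate than the range of the fitted regression function, in every smooth Riemannian geometry. Second, we prove a matching lower bound, including the logarithm, for a broad family of curved spaces. The intrinsic dimension plays an unusual role in it: the basic unit of information is a set of $r+1$ observations with nearly equal predictors. Third, we show that the geometry of the response space decides the rate. For example, let the regression function be Lipschitz in $p=15$ predictors, and let $\M$ be a twice differentiable surface. Up to logarithms, the regression rate is $n^{-1/17}$. The manifold can be learned at rate $n^{-2/17}$ in a Hilbert space, the optimal rate on a sphere is $n^{-1/11}$, and the best rate that holds uniformly over Hadamard manifolds of bounded curvature is $n^{-1/17}$.

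Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:met} describes the estimator. The theorems are stated in Section~\ref{sec:the}, and their scope is discussed in Section~\ref{sec:dis}. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms and $d_H$ for the Hausdorff distance. For $s\ge2$, let $\ell$ be the largest integer strictly below $s$. The norm $\|f\|_{C^s}$ is the sum of the supremum norms of the derivatives of $f$ up to order $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend neither on $n$ nor on the distribution within the model. All statements are for sufficiently large $n$.

\subsection{The manifold model}
Fix integers $1\le r\le p$ and $D>r$, and constants $0<\beta\le1$, $s\ge2$ and $L\ge1$. The response space $(\Omega,d)$ is known and satisfies the following condition.
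\begin{enumerate}[label=(M\arabic*)]
\item\label{m1} $\Omega$ is a closed, geodesically convex ball of diameter at most $L$ in a smooth $D$-dimensional Riemannian manifold. No point of $\Omega$ is in the cut locus of another. For each $\omega\in\Omega$, the Hessian of $d^2(\omega,\cdot)/2$ has eigenvalues in $[1/L,L]$ on $\Omega$.
\end{enumerate}
For suitable $L$, this holds for every ball in a Hadamard manifold, for balls of radius less than $\pi/4$ in the unit sphere, and for small balls in any Riemannian manifold. Under \ref{m1}, the \f mean of a random $Y\in\Omega$ is the unique $y\in\Omega$ with $E(\log_yY)=0$ \citep{kar77}.

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\Omega$. Let $\X$ be the support of $X$, and let $m(x)$ be the \f mean of $Y$ given $X=x$.
\begin{enumerate}[label=(M\arabic*),start=2]
\item\label{m2} $X$ has a density, and $P(\|X-x\|_\infty\le a)\ge a^p/L$ for $x\in\X$ and $0<a\le1$.
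\item\label{m3} $d\{m(x),m(x')\}\le L\|x-x'\|^\beta$ for $x,x'\in\X$.
\item\label{m4} $m(\X)\subset\M$, where $\M\subset\Omega$ is a compact $r$-dimensional manifold without boundary, at distance at least $1/L$ from $\partial\Omega$. In normal coordinates at any $y\in\M$, the part of $\M$ within distance $1/L$ of $y$ agrees with the graph over $T_y\M$ of a function whose $C^s$ norm on the ball of radius $1/L$ is at most $L$.
\item\label{m5} $P[d\{m(X),y\}\le a]\ge a^r/L$ for $y\in\M$ and $0<a\le1$.
\end{enumerate}
Thus $\M$ is the support of $m(X)$. The design is unknown, and the law of $Y$ given $X$ is restricted only through its \f mean. The minimax risk is
\[
\mathcal R_n(\Omega)=\inf_{\hat\M}\ \sup_{(P,\M)}E\{d_H(\hat\M,\M)\},
\]
where the supremum is over pairs satisfying \ref{m2}--\ref{m5}. The benchmark is
\[
\zeta_n=(\log n/n)^{\beta/(2\beta+p)},
\]
the optimal uniform rate of $\beta$-H\"older regression \citep{sto82}. We write $\mathcal R_n^+(\Omega)\ge\mathcal R_n(\Omega)$ for the minimax risk in the larger model where \ref{m5} is required only for $a\ge\zeta_n$.

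\subsection{Why the predictors are needed}
Assumption (C2) of \citet{izm25} concerns coordinates $Z_i$ computed from $Y_1,\ldots,Y_n$. It implies that $\|E(Z_i\mid X_i)-\psi\{m(X_i)\}\|$ tends to zero uniformly, where $\psi$ is the chart to be estimated. For ISOMAP this is an isometric chart.

\begin{prop}\label{prop:no}
Let $X$ be uniform on $[0,1]$. Let $Y$ take values in the vertices of a triangle containing the unit disc, with mean $m(x)=(\cos x,\sin x)$, and let $\psi$ be an arc length coordinate on the range of $m$. There is $c>0$ such that every real function $Z_i$ of $Y_1,\ldots,Y_n$ satisfies
\[
\sup_{x}|E(Z_i\mid X_i=x)-\psi\{m(x)\}|\ge c .
\]
Moreover, the law of $(Y_1,\ldots,Y_n)$ does not determine the range of $m$.
\end{prop}

We therefore fit the regression first and learn the manifold afterwards.

\section{Methodology}\label{sec:met}
The target accuracy is
\begin{equation}\label{eq:rate}
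\eps_n=\max\bigg\{\Big(\frac{\log n}{n}\Big)^{s/(2s+r)},\ \Big(\frac{\log n}{n^{r+1}}\Big)^{1/(2+r/s+rp/\beta)}\bigg\},
\end{equation}
which is the solution of
\begin{equation}\label{eq:bal}
n\eps_n^{2+r/s}\min\{1,(n\eps_n^{p/\beta})^r\}=\log n .
\end{equation}
Put $h=\eps_n^{1/s}$. We use two nested dyadic partitions of $[0,1]^p$, into coarse cubes of side $\delta_0\asymp\zeta_n^{1/\beta}$ and fine cubes of side $\delta$. Here $\delta$ is the largest power of $1/2$ not exceeding $\min(\eps_n^{1/\beta},n^{-1/p})$. The sample is split into parts $0,\ldots,k_0$, where $k_0$ depends only on $(p,r,s,\beta)$. Since this affects only constants, we let each part have size $n$.

\emph{Pilot.} Call a coarse cube active if it and its neighbors together contain at least $n\delta_0^p/(2L)$ predictors from part $0$. On an active cube, let $\tilde m$ be the sample \f mean of the corresponding responses. Let $\tilde\M$ be the finite set of these values, and let $\tilde m_c$ be the value on a fine cube $c$.

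\emph{Removing the tangential error.} Identify $\Omega$ with a ball in $\R^D$ by normal coordinates at its center. In these coordinates, define the score and the Hessian
\[
S(\omega,y)=-\tfrac12\nabla_yd^2(\omega,y),\qquad H(\omega,y)=\tfrac12\nabla_y^2d^2(\omega,y).
\]
Within a fine cube, the mean score at $\tilde m_c$ is approximately $\bar H_c(m-\tilde m_c)$, where $\bar H_c$ is the mean Hessian. The tangential part of $m-\tilde m_c$ is a nuisance parameter of size $\zeta_n$ that changes from cube to cube. In a flat space $\bar H_c=I$, and a projection removes it. In a curved space $\bar H_c$ is unknown, and a fine cube may contain too few observations to estimate it.

Cramer's rule provides a substitute for the projection. For a $D\times r$ matrix $J$, whose columns will approximately span the tangent space, let
\begin{equation}\label{eq:phi}
\Phi_J(H)=\det(J^\T HJ)\,I-HJ\,\mathrm{adj}(J^\T HJ)\,J^\T,\qquad\text{so that}\qquad\Phi_J(H)HJ=0 .
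\end{equation}
This is a homogeneous polynomial of degree $r$ in $H$. Let $\Phi_J(H_1,\ldots,H_r)$ be the symmetric multilinear map that equals $\Phi_J(H)$ when all its arguments are $H$. Evaluated at $r$ independent Hessians from the cube, it is unbiased for $\Phi_J(\bar H_c)$. One more response supplies the score. The elimination of incidental parameters by moment restrictions is in the spirit of \citet{bon12}, and determinant weights were used by \citet{dm19} to remove the bias of inverse Hessians.

\emph{Local fit.} Fix $y_0\in\tilde\M$. Choose an $r$-dimensional subspace $T$ that minimizes
\begin{equation}\label{eq:T}
\max\{\mathrm{dist}(y-y_0,T):y\in\tilde\M,\ \|y-y_0\|\le\zeta_n^{1/2}\},
\end{equation}
identify it isometrically with $\R^r$, and let $P^\perp$ be the projection onto $T^\perp$. Let $\mathcal Q$ be the space of polynomial maps $T\to T^\perp$ of degree at most $\ell$. Fix $q=\binom{r+\ell}{r}$ points $\xi_1,\ldots,\xi_q\in\R^r$ of norm at most $1/2$ at which interpolation of degree $\ell$ is uniquely solvable, and a small constant $\eta\le1/4$. Write $\tilde m_c=y_0+z_c+w_c$ with $z_c\in T$ and $w_c\in T^\perp$. Group $j$ consists of the fine cubes with $\|z_c-h\xi_j\|\le\eta h$ and $\|w_c\|\le h$.

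In round $k$, divide the observations of part $k$ in each fine cube into disjoint $(r+1)$-tuples in the order of their indices, discarding any remainder. Given the previous fit $Q_{k-1}$, let $J_c$ be the derivative of $z\mapsto z+Q_{k-1}(z)$ at $z_c$. A tuple in cube $c$ with responses $Y_0,\ldots,Y_r$ has the residual
\begin{equation}\label{eq:res}
e(Q)=P^\perp\Phi_{J_c}(H_1,\ldots,H_r)\big[S(Y_0,\tilde m_c)-H_0\{Q(z_c)-w_c\}\big],\qquad H_i=H(Y_i,\tilde m_c).
\end{equation}
Setting the average residual in each group to zero gives a square linear system for $Q\in\mathcal Q$. Algorithm~\ref{alg} summarizes the procedure. If a step is undefined, or the output leaves $\Omega$, it returns the center of $\Omega$.

\begin{algorithm}[t]
Compute $\tilde m$ and $\tilde\M$ from part $0$\;
For each $y_0\in\tilde\M$, find $T$ from \eqref{eq:T} and set $Q_0=0$\;
For each $y_0$ and $k=1,\ldots,k_0$, let $Q_k$ be the element of $\mathcal Q$ for which the residuals \eqref{eq:res} of part $k$ average to zero in each of the $q$ groups\;
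Return $\hat\M=\bigcup_{y_0}\{y_0+z+Q_{k_0}(z):z\in T,\ \|z\|\le h\}$.
\caption{Determinantal manifold fitting}\label{alg}
\end{algorithm}

\section{Asymptotic Properties}\label{sec:the}
We begin with the upper bound.

\begin{thm}\label{thm:up}
If $\Omega$ satisfies \ref{m1}, then Algorithm~\ref{alg} has risk $E\{d_H(\hat\M,\M)\}\lesssim\eps_n$ uniformly under \ref{m2}--\ref{m5}, even if \ref{m5} holds only for $a\ge\zeta_n$. Hence $\mathcal R_n^+(\Omega)\lesssim\eps_n$. The constant depends on $(\Omega,L,p,r,s,\beta)$.
\end{thm}

Up to logarithms, $\eps_n=n^{-1/\Lambda}$ with
\[
\Lambda=\max\Big\{2+\frac rs,\ \frac{2+r/s+rp/\beta}{r+1}\Big\}.
\]
We have $\Lambda<2+p/\beta$ because $r/s<p/\beta$. We also have $\Lambda>1+p/(2\beta)$, by the first entry if $p/\beta\le2$ and by the second otherwise. Consequently, for some $c>0$,
\begin{equation}\label{eq:between}
n^c\zeta_n^2\le\eps_n\le n^{-c}\zeta_n .
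\end{equation}
When $p/\beta\le2+r/s$, the rate is that of $s$-smooth regression on $r$ observed coordinates.

The lower bound requires curvature. Let $R_v=R(\cdot,v)v$ be the Jacobi operator of a tangent vector $v$, so that $\langle R_vw,w\rangle$ is the sectional curvature when $v$ and $w$ are orthonormal.
\begin{enumerate}[label=(M\arabic*),start=6]
\item\label{m6} Through some interior point of $\Omega$ passes a totally geodesic submanifold of dimension $r+1$, and some linear combination of its Jacobi operators at that point has $r+1$ distinct eigenvalues.
\end{enumerate}

\begin{exm}
Spheres and hyperbolic spaces satisfy \ref{m6} for every $r<D$. In constant curvature $\kappa\ne0$ one has $R_v=\kappa(\|v\|^2I-vv^\T)$, so $\sum_jjR_{e_j}$ has distinct eigenvalues for an orthonormal basis $(e_j)$. The planar shape space $\mathbb{CP}^k$ satisfies \ref{m6} for $r<k$, since it contains $\mathbb{RP}^{r+1}$.
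\end{exm}

\begin{exm}
The positive definite $k\times k$ matrices with the affine-invariant metric satisfy \ref{m6} for $r<k$. They contain a totally geodesic hyperbolic plane and, for $2\le r<k$, the product of a line with an $r$-dimensional hyperbolic space. The preceding combination, formed in the hyperbolic factor, has distinct eigenvalues.
\end{exm}

\begin{exm}
If $D=r+1$, it suffices that no sectional curvature vanishes at some interior point. Take a combination with the largest number of distinct eigenvalues. Every $R_v$ compresses to a scalar on each of its eigenspaces, since otherwise adding a small multiple of $R_v$ would split an eigenvalue. For $v$ in the eigenspace, this scalar is zero because $R_vv=0$. An eigenspace of dimension at least two would thus contain a plane of zero curvature.
\end{exm}

\begin{thm}\label{thm:low}
If $\Omega$ satisfies \ref{m1} and \ref{m6}, and $L$ is sufficiently large, then
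\[
\mathcal R_n(\Omega)\asymp\mathcal R_n^+(\Omega)\asymp\eps_n .
\]
\end{thm}

The proof moves the noise law along a line segment with parameter $\tau$. To first order, the normal displacement of the \f mean is then a rational function of $\tau$, whose numerator can be any polynomial of degree $r+1$. The mean can therefore alternate between two nearby manifolds at $r+2$ values of $\tau$. The likelihood of $r$ observations is a polynomial of degree $r$ in $\tau$ and cannot detect this alternation. The argument combines this observation with moment matching \citep{lns99} and with localized mixtures on separated cubes, as used by \citet{ken24} following \citet{rob09}.

The next result confirms that curvature is responsible for the second term of \eqref{eq:rate}. It covers the Wasserstein, network and covariance examples of \citet{izm25}.

\begin{prop}\label{prop:flat}
Let $\Omega$ be a bounded closed convex subset of a separable Hilbert space, and omit the condition on $\partial\Omega$ in \ref{m4}. Then
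$\mathcal R_n^+(\Omega)\lesssim(\log n/n)^{2/(4+r)}+\zeta_n^2$.
\end{prop}

By \eqref{eq:between}, for $s=2$ and $p/\beta>2+r/2$ this is polynomially smaller than the minimax risk on a sphere.

Finally, the theory of \f regression in general metric spaces rests on covering numbers and on the quadratic growth of the \f function. Both are controlled uniformly on bounded balls in Hadamard manifolds of fixed dimension and bounded curvature. These properties alone permit no polynomial improvement over the range of the pilot.

\begin{thm}\label{thm:had}
Let $\mathfrak H$ be the family of balls satisfying \ref{m1} in smooth $(r+1)$-dimensional Hadamard manifolds with sectional curvature in $[-L,0]$. If $L$ is sufficiently large, then
\[
\frac{n^{-\beta/(2\beta+p)}}{\log n}\lesssim\sup_{\Omega\in\mathfrak H}\mathcal R_n^+(\Omega)\lesssim\zeta_n .
\]
\end{thm}

The least favorable space depends on $n$. Its curvature oscillates, so that the third derivatives of $d^2$, which enter the constant in Theorem~\ref{thm:up}, are large.

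\section{Discussion}\label{sec:dis}
The manifold of conditional means can be learned from noisy random objects, provided that the predictors are used. In a smooth geometry it can be learned faster than the regression rate, and in curved spaces satisfying \ref{m6} the best possible accuracy is \eqref{eq:rate}. Each patch returned by Algorithm~\ref{alg} is also an explicit map from $r$ local coordinates to objects.

The results have limitations. They concern manifolds without boundary, known smoothness and $\beta\le1$. They do not give optimal rates for general compositional regression functions, or for geodesic distances and isometric coordinates. The lower bounds use designs with gaps and noise laws that change rapidly with $x$, so smoothness of the noise law may allow faster rates. Proposition~\ref{prop:flat} is an upper bound only.

\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
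\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

We use Hoeffding's inequality in Hilbert spaces \citep{pin94}: an average of $k$ independent vectors of norm at most $b$ lies within $Cb(\log n/k)^{1/2}$ of its mean with probability at least $1-n^{-3}$. We abbreviate $\zeta=\zeta_n$.

\subsection{Proof of Proposition~\ref{prop:no}}
Let $\omega_1,\omega_2,\omega_3$ be the vertices. The other responses are independent of $(X_i,Y_i)$, so $E(Z_i\mid X_i=x)=\sum_kc_kP(Y_i=\omega_k\mid X_i=x)$ for constants $c_k$. These probabilities are the barycentric coordinates of $m(x)$. The conditional expectation therefore lies in the span of $1$, $\cos x$ and $\sin x$. The function $\psi\{m(x)\}=\pm x+\text{const}$ has a fixed positive uniform distance from this span. For the last claim, the law of $Y$ depends only on $E\{m(X)\}$, and is unchanged when $m$ is replaced by $[m+E\{m(X)\}]/2$. \qed

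\subsection{Proof of Theorem~\ref{thm:up}}
\begin{lem}\label{lem:pilot}
With probability $1-O(n^{-2})$, every coarse cube that meets $\X$ is active,
\[
\sup_{x\in\X}d\{\tilde m(x),m(x)\}\le C\zeta\qquad\text{and}\qquad d_H(\tilde\M,\M)\le C\zeta .
\]
The constants depend on $\Omega$ only through $L$. The same conclusion holds in the setting of Proposition~\ref{prop:flat}.
\end{lem}
\begin{proof}
If a coarse cube meets $\X$, then it and its neighbors have probability at least $\delta_0^p/L$ by \ref{m2}. Since $n\delta_0^p\asymp\zeta^{-2}\log n$, Chernoff's bound gives the first claim.

Condition on the predictors and fix an active cube. Let $y$ be the value of $m$ at one of the predictors used for this cube. For every predictor $X_i$ used, the upper bound on the Hessian gives
\[
\|E(\log_yY_i\mid X_i)\|\le L\,d\{y,m(X_i)\}\lesssim\zeta .
\]
By Hoeffding's inequality, the gradient of the sample \f function at $y$ has norm $O(\zeta)$. Strong convexity then gives $d(\tilde m,y)\lesssim\zeta$. A union bound over the $O(n)$ cubes and \ref{m3} prove the second claim, and show that every point of $\tilde\M$ is within $C\zeta$ of $\M$. Conversely, every point of $\M$ is within $\zeta$ of $m(\X)$ by \ref{m5}.
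\end{proof}

Condition on part $0$, assume this event, and fix $y_0\in\tilde\M$. We work in the coordinates of Section~\ref{sec:met}. Their distance is equivalent to $d$, and by compactness \ref{m4} holds in them with different constants. Since $h\ge\eps_n^{1/2}$, \eqref{eq:between} gives $\zeta/h\le n^{-c}$.

Let $y\in\M$ be nearest to $y_0$. The criterion \eqref{eq:T} is $O(\zeta)$ at $T_y\M$, and hence also at $T$. For each $v\in T_y\M$ of length $\zeta^{1/2}/2$, some point of $\tilde\M$ is within $C\zeta$ of $y_0+v$. The angle between $T$ and $T_y\M$ is therefore $O(\zeta^{1/2})$. By the inverse function theorem, in a ball of fixed radius about $y_0$ the manifold is a graph $\{y_0+z+f(z)\}$, where $z\in T$, $f(z)\in T^\perp$ and
\[
\|f\|_{C^s}\lesssim1,\qquad\|f(0)\|\lesssim\zeta,\qquad\|Df(0)\|\lesssim\zeta^{1/2}.
\]
Write $\|\cdot\|_h$ for the supremum norm on $\{\|z\|\le h\}$, and let $Q^*\in\mathcal Q$ be the Taylor polynomial of $f$ at $0$. Then
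\begin{equation}\label{eq:taylor}
\|f-Q^*\|_h\lesssim\eps_n,\qquad\|Df-DQ^*\|_h\lesssim\eps_n/h,\qquad\|f\|_h+\|Q^*\|_h=o(h).
\end{equation}
By scaling and the equivalence of norms in finite dimensions, every $Q\in\mathcal Q$ satisfies
\begin{equation}\label{eq:norms}
h\|DQ\|_h\lesssim\|Q\|_h\lesssim\max_j\|Q(h\xi_j)\|.
\end{equation}

\begin{lem}\label{lem:count}
In each round, with probability $1-O(n^{-3})$, every group contains at least $c\eps_n^{-2}\log n$ tuples.
\end{lem}
\begin{proof}
Let $A$ be the set of $x\in\X$ for which $m(x)$ is within $\eta h/2$ of $y_0+h\xi_j+f(h\xi_j)$. By \ref{m5}, $P(X\in A)\gtrsim h^r$. To each fine cube that meets $A$, assign the most probable cube among itself and its neighbors. By \ref{m2}, an assigned cube has probability at least $\mu=\delta^p/(3^pL)$. No cube is assigned more than $3^p$ times, so the assigned cubes have total probability at least $3^{-p}P(X\in A)$. They all belong to group $j$, by \ref{m3}, Lemma~\ref{lem:pilot} and \eqref{eq:taylor}.

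Since $X$ has a density, there are at least $ch^r/\mu$ disjoint sets of probability $\mu$, each contained in an assigned cube. As $n\mu\le1$, each receives at least $r+1$ predictors with probability at least $c(n\mu)^{r+1}$. The number of sets that do so is a lower bound for the number of tuples. By \eqref{eq:bal}, its mean is at least
\[
cnh^r(n\delta^p)^r\asymp\eps_n^{-2}\log n .
\]
Increasing functions of distinct multinomial counts are negatively associated, so Chernoff's bound applies \citep{dr98}.
\end{proof}

\begin{lem}\label{lem:step}
Let $E_k=\|Q_k-Q^*\|_h$, and let $\eta$ be sufficiently small. Conditionally on the earlier parts, if $E_{k-1}\le h$, then with probability $1-O(n^{-3})$ the fit $Q_k$ is uniquely defined and
\[
E_k\le C(\eps_n+E_{k-1}\zeta/h).
\]
\end{lem}
\begin{proof}
Condition also on which fine cube contains each predictor of part $k$, and assume the event of Lemma~\ref{lem:count}. The observations are then independent, and those in cube $c$ have the law of $(X,Y)$ given $X\in c$. Let $\bar S_c$ and $\bar H_c$ be the means of $S(Y,\tilde m_c)$ and $H(Y,\tilde m_c)$ under this law. By \eqref{eq:taylor} and \eqref{eq:norms}, $\|DQ_{k-1}\|_h\lesssim1$, so $J_c$ is bounded.

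\emph{The residual at $Q^*$.} Fix $x_c\in c\cap\X$. Expand $E[S\{Y,m(x)\}\mid X=x]=0$ about $\tilde m_c$, using the bounded third derivatives of $d^2$, and average over the cube. By \ref{m3},
\begin{equation}\label{eq:score}
\bar S_c=\bar H_c\{m(x_c)-\tilde m_c\}+O(\delta^\beta+\zeta^2)=\bar H_c\{m(x_c)-\tilde m_c\}+O(\eps_n).
\end{equation}
For a cube in one of the groups, $m(x_c)=y_0+g+f(g)$ with $g\in T$ and $\|g-z_c\|\lesssim\zeta$. By \eqref{eq:taylor} and \eqref{eq:norms},
\begin{align*}
m(x_c)-\tilde m_c-\{Q^*(z_c)-w_c\}&=g-z_c+f(g)-Q^*(z_c)\\
&=J_c(g-z_c)+\{Df(z_c)-DQ_{k-1}(z_c)\}(g-z_c)+O(\eps_n)\\
&=J_c(g-z_c)+O(\eps_n+E_{k-1}\zeta/h).
\end{align*}
Independence and multilinearity give
\[
E\{e(Q^*)\}=P^\perp\Phi_{J_c}(\bar H_c)\big[\bar S_c-\bar H_c\{Q^*(z_c)-w_c\}\big].
\]
Substitute \eqref{eq:score} and the expansion above. The term $J_c(g-z_c)$ is annihilated by \eqref{eq:phi}, so this mean is $O(\eps_n+E_{k-1}\zeta/h)$. The residuals are bounded and independent. By Hoeffding's inequality and Lemma~\ref{lem:count}, their average in each group obeys the same bound with probability $1-O(n^{-3})$.

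\emph{The linear system.} For $\Delta\in\mathcal Q$ we have $e(Q^*+\Delta)=e(Q^*)-W\Delta(z_c)$, where $W$ is the restriction of $P^\perp\Phi_{J_c}(H_1,\ldots,H_r)H_0$ to $T^\perp$. At a critical point, the coordinate Hessian and the Riemannian Hessian agree. Hence $E[H\{Y,m(x)\}\mid X=x]$ is uniformly positive definite, and so is $\bar H_c$ by Lemma~\ref{lem:pilot}. For $w\in T^\perp$, the definition \eqref{eq:phi} gives
\[
w^\T E(W)w=\det(J_c^\T\bar H_cJ_c)\,\min_{v\in\R^r}(w-J_cv)^\T\bar H_c(w-J_cv)\gtrsim\|w\|^2 .
\]
Here we used $J_c^\T J_c\succeq I$ and $\|w-J_cv\|^2=\|v\|^2+\|w-DQ_{k-1}(z_c)v\|^2$. By Hoeffding's inequality, the average of $W$ in each group satisfies the same lower bound, with a smaller constant, with probability $1-O(n^{-3})$.

In group $j$ we have $\|\Delta(z_c)-\Delta(h\xi_j)\|\le C\eta\|\Delta\|_h$. With $\mathrm{ave}_j$ denoting the average over this group, \eqref{eq:norms} yields
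\[
\max_j\|\mathrm{ave}_j\,W\Delta(z_c)\|\ge(c-C\eta)\|\Delta\|_h ,
\]
where $c$ and $C$ do not depend on $\eta$. For small $\eta$, the square system is therefore invertible, and its solution satisfies $E_k\lesssim\max_j\|\mathrm{ave}_j\,e(Q^*)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
By \eqref{eq:taylor}, $E_0\le h$, and Lemma~\ref{lem:step} preserves this bound. Since $\zeta/h\le n^{-c}$, a fixed number $k_0$ of rounds gives $E_{k_0}\lesssim\eps_n$. With probability $1-O(n^{-2})$, this holds for all $O(n)$ choices of $y_0$. Each patch is then within $C\eps_n$, in Hausdorff distance, of the part of $\M$ that it parametrizes. These parts cover $\M$, because $d_H(\tilde\M,\M)=o(h)$. On the exceptional event the loss is at most $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{s:low}
It suffices to show that $\mathcal R_n(\Omega)\gtrsim\eps_n$. A law supported in a small convex ball of a totally geodesic submanifold has the same \f mean there as in $\Omega$. We may therefore carry out the construction inside the submanifold of \ref{m6} and take $D=r+1$. We use normal coordinates whose origin is the point in \ref{m6}.

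For nodes $\tau_0<\cdots<\tau_{K+1}$, let $\alpha_i$ be positive multiples of $1/\prod_{k\ne i}(\tau_k-\tau_i)$, with a common factor chosen so that $\sum_i|\alpha_i|=1$. These divided difference weights satisfy
\begin{equation}\label{eq:dd}
\mathrm{sign}(\alpha_i)=(-1)^i,\qquad\sum_i\alpha_i\tau_i^k=0\quad(0\le k\le K).
\end{equation}
In this proof, $K=r$ and the nodes are fixed points of $[1/4,3/4]$.

\medskip\noindent\emph{Step 1: noise laws.}
Let $\sum_l\lambda_lR_{v_l}$ have distinct eigenvalues. Its discriminant is a nonzero homogeneous polynomial in $\lambda$, so we may assume that $\lambda_l>0$ and $\sum_l\lambda_l=1$. For small $\rho>0$ and $u\in\R^D$ near zero, let the random vector $V$ equal
\[
\begin{array}{ll}
0&\text{with probability }(1-\tau)/2,\\
\pm\rho v_l&\text{with probability }\tau\lambda_l/4\text{ each},\\
\pm\rho e_j&\text{with probability }1/(4D)\pm u_j/(2\rho).
\end{array}
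\]
These probabilities are affine in $(\tau,u)$, and $E(V)=u$. Let $\Pi(y,\tau,u)$ be the law of $\exp_yV$, and let $F(y,\tau,u)$ be its \f mean. By the implicit function theorem, $F$ is smooth, with
\[
F(y,\tau,0)=y,\qquad\partial_uF(0,\tau,0)=(A+\tau B)^{-1},
\]
where $A+\tau B$ is the mean Hessian at the origin under $\Pi(0,\tau,0)$. The Jacobi equation gives the standard expansion $H(\exp_0v,0)=I-R_v/3+O(\|v\|^3)$. Thus
\[
A=I+O(\rho^2),\qquad B=-\frac{\rho^2}{6}\sum_l\lambda_lR_{v_l}+O(\rho^3).
\]
Fix $\rho$ so small that $A^{-1}B$ has distinct eigenvalues $b_1,\ldots,b_D$. Choose $G$ with $G^\T AG=I$ and $G^\T BG=\mathrm{diag}(b_j)$, and choose $\nu$ with $G^\T\nu=(1,\ldots,1)^\T$. For $u^0,u^1\in\R^D$,
\begin{equation}\label{eq:rat}
\nu^\T(A+\tau B)^{-1}(u^0+\tau u^1)=\sum_{j=1}^D\frac{(G^\T u^0)_j+\tau(G^\T u^1)_j}{1+\tau b_j}.
\end{equation}
Since the $b_j$ are distinct, the polynomials $\prod_{k\ne j}(1+\tau b_k)$ form a basis of the polynomials of degree at most $D-1$. Over the common denominator $\prod_j(1+\tau b_j)$, the numerator of \eqref{eq:rat} can thus be any polynomial of degree at most $r+1$. Hence there is an $(r+2)$-dimensional space $\mathcal U$ of pairs $(u^0,u^1)$ on which evaluation of \eqref{eq:rat} at $\tau_0,\ldots,\tau_{r+1}$ is an isomorphism onto $\R^{r+2}$.

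\medskip\noindent\emph{Step 2: manifolds.}
Let $\M_0$ be a small, smoothly embedded $r$-torus in $\R^{r+1}$ that passes through the origin with normal vector $\nu$. Let $\Gamma:\R^r\to\M_0$ be a $\mathbb Z^r$-periodic map inducing a diffeomorphism from $\R^r/\mathbb Z^r$. Write $\M_0=\{\varphi=0\}$, where $\varphi$ is a multiple of the Euclidean signed distance in a tubular neighborhood and $\nabla\varphi(0)=\nu$.

Let $\eps=\kappa\eps_n$ for a small constant $\kappa\le1$, and in this proof let $h=\eps^{1/s}$. In a small fixed neighborhood of the origin, choose $k_h\asymp h^{-r}$ points $y_j\in\M_0$ at mutual distances at least $4h$. Let $\chi:\R^D\to[0,1]$ be smooth, supported in the unit ball, with $\chi(0)=1$. Put
\[
\chi_j(y)=\chi\{(y-y_j)/h\},\qquad\M_j=\{\varphi=\eps\chi_j\},\qquad j=1,\ldots,k_h .
\]
The functions $\eps\chi_j$ have bounded $C^s$ norms and gradients of order $\eps/h=o(1)$. So $\M_0,\ldots,\M_{k_h}$ have the regularity required in \ref{m4}, and their mutual Hausdorff distances are at least $c\eps$.

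\medskip\noindent\emph{Step 3: exact alternation.}
For $y\in\M_0$ near the origin and $\sigma\in\{-1,1\}$, put $F_i=F(y,\tau_i,u^0+\tau_iu^1)$. We solve for $(u^0,u^1)\in\mathcal U$ in
\begin{equation}\label{eq:alt}
\varphi(F_i)=\mathbf 1\{\sigma\ne(-1)^i\}\;\eps\sum_j\chi_j(F_i),\qquad i=0,\ldots,r+1 .
\end{equation}
The left side vanishes at $(u^0,u^1)=0$. By Step 1 it has a smooth local inverse, uniformly for $y$ near the origin. The right side is $O(\eps)$ and has derivatives of order $\eps/h$. By the contraction principle there is a unique small solution. It is $O(\eps)$ and Lipschitz in $y$ with a bounded constant. By uniqueness it vanishes unless $y$ lies in one of the balls $B(y_j,h)$, and we extend it by zero to $\M_0$. Write $u^\sigma(y,\tau)=u^0+\tau u^1$ for this solution, and put
\[
\Psi_{i,\sigma}(y)=F\{y,\tau_i,u^\sigma(y,\tau_i)\}=y+O(\eps).
\]

\medskip\noindent\emph{Step 4: priors.}
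Choose $\delta$ with $1/\delta$ an integer and $\eps\le\delta^\beta\le2\eps$. Partition $[0,1]^p$ into cubes of side $\delta$, and shrink each by the factor $1/2$ about its center $x_c$. Let $X$ be uniform on the union of the shrunken cubes. This design satisfies \ref{m2}. With $\pi$ the projection onto the first $r$ coordinates and $C_1$ a large constant, define
\[
y(x)=\Gamma\{\pi x_c+C_1\delta^{\beta-1}\pi(x-x_c)\},\qquad x\in c .
\]
Each cube independently draws an index $i_c$, equal to $i$ with probability $|\alpha_i|$. Under hypothesis $0$, set $\sigma_c=(-1)^{i_c}$. Under hypothesis $j\ge1$, reverse this sign on the cubes for which $y(c)$ meets $B(y_j,h)$. Given $X=x\in c$, let
\[
Y\sim\Pi\big[y(x),\tau_{i_c},u^{\sigma_c}\{y(x),\tau_{i_c}\}\big],\qquad\text{so that}\qquad m(x)=\Psi_{i_c,\sigma_c}\{y(x)\}.
\]

We check that every realization under hypothesis $j$ belongs to the model, with manifold $\M_j$. The sets $y(c)$ have diameter $O(\eps)=o(h)$. On a reversed cube, $m(x)$ is thus within $2h$ of $y_j$, and \eqref{eq:alt} gives $m(x)\in\M_j$. On any other cube, \eqref{eq:alt} gives $m(x)\in\M_0$. For $j\ge1$ we also have $\chi_j\{m(x)\}=0$ there, since either $m(x)=y(x)\notin B(y_j,h)$ or $m(x)$ is within $2h$ of another center. So again $m(x)\in\M_j$.

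Within a cube, $m$ is a function of $\pi x$ with Lipschitz constant $O(\delta^{\beta-1})$. Moreover,
\begin{equation}\label{eq:near}
\|m(x)-\Gamma(\pi x)\|\lesssim\delta^\beta ,
\end{equation}
and different cubes are at least $\delta/2$ apart. This proves \ref{m3}.

For $a\ge C_2\delta^\beta$ with $C_2$ large, \ref{m5} follows from \eqref{eq:near}. For smaller $a$, fix $y'\in\M_j$. Let $\mathrm{pr}$ be the Euclidean nearest-point projection onto $\M_0$, which is injective on $\M_j$. Choose $z\in[0,1]^r$ with $\Gamma(z)=\mathrm{pr}(y')$. The cubes with $\|\pi x_c-z\|_\infty\le\delta^\beta$ have total probability at least $c\delta^{\beta r}$. On such a cube, the argument of $\Gamma$ in $y(x)$ ranges over a cube of side $C_1\delta^\beta/2$ centered at $\pi x_c$. With a local inverse of $\Gamma$, the map $\Gamma^{-1}\circ\mathrm{pr}\circ\Psi_{i_c,\sigma_c}\circ\Gamma$ is continuous there. It moves points by at most $C\eps$, where $C$ does not depend on $C_1$. For large $C_1$, Brouwer's fixed point theorem shows that it takes the value $z$. Hence $m(x)=y'$ for some $x\in c$. The Lipschitz bound now gives
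\[
P[d\{m(X),y'\}\le a\mid X\in c]\gtrsim(a/\delta^\beta)^r ,
\]
and \ref{m5} follows. None of these constants depends on $\kappa$.

\medskip\noindent\emph{Step 5: information.}
Let $P_j$ be the law of the sample under hypothesis $j$, averaged over the indices. Given the predictors, the responses in different cubes are independent, and $P_j$ differs from $P_0$ only on the reversed cubes. These have total probability $O(h^r)$.

Consider a reversed cube containing $n_c$ observations. Each response has a finite support that does not depend on $(i_c,\sigma_c)$. Fix an outcome for each response. The probability $q_k^\sigma(\tau)$ of the $k$th outcome is affine in $\tau$, because $u^\sigma(y,\tau)$ is. The joint probabilities under $P_0$ and $P_j$ differ by
\[
\sum_{i=0}^{r+1}\alpha_i\Big\{\prod_{k=1}^{n_c}q_k^{+1}(\tau_i)-\prod_{k=1}^{n_c}q_k^{-1}(\tau_i)\Big\}.
\]
By \eqref{eq:dd}, this is zero when $n_c\le r$. For any $n_c$, the probabilities $q_k^{\pm1}(\tau_i)$ are bounded below and differ by $O(\eps)$. Since $i_c$ has the same law under both hypotheses, convexity bounds the Kullback--Leibler divergence for the cube by $Cn_c\eps^2$. Finally, $n_c$ is binomial with parameters $n$ and $\delta^p$, so
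\[
E(n_c\mathbf 1\{n_c>r\})=n\delta^p\,P\{\mathrm{Bin}(n-1,\delta^p)\ge r\}\le n\delta^p\min\{1,(n\delta^p)^r\}.
\]
Summing over the reversed cubes and using \eqref{eq:bal}, we obtain
\[
\mathrm{KL}(P_j,P_0)\lesssim nh^r\eps^2\min\{1,(n\eps^{p/\beta})^r\}\le\kappa^2\log n .
\]
Since $\log k_h\gtrsim\log n$, the divergence is at most $(\log k_h)/10$ for small $\kappa$. By Fano's inequality \citep[Theorem 2.5]{tsy09}, every test among the hypotheses has maximal error probability bounded away from zero. The manifolds are $c\eps$-separated, so $\mathcal R_n(\Omega)\gtrsim\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:flat}}
Let $h=C_0\max\{\zeta,(\log n/n)^{1/(4+r)}\}$, with $C_0\ge2$ so large that both errors in Lemma~\ref{lem:pilot} are at most $h/10$. For each $y_0\in\tilde\M$, average the responses of part $1$ with $\|\tilde m(X_i)-y_0\|\le h$. With probability $1-O(n^{-2})$, each average involves at least $cnh^r$ responses by \ref{m5}, and is within $Ch^2$ of its conditional mean by Hoeffding's inequality. That mean is a convex combination of points of $\M\cap B(y_0,1.1h)$.

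Let $\hat\M$ be the union of the convex hulls of all sets of averages with diameter at most $11r^{1/2}h$. By \ref{m4}, a convex combination of points of $\M$ at mutual distances $O(h)$ is within $O(h^2)$ of $\M$. So every point of $\hat\M$ is within $O(h^2)$ of $\M$.

Conversely, fix $y\in\M$. Each of the $2^r$ nearby points of $\M$ with tangent coordinates $(\pm3h,\ldots,\pm3h)$ at $y$ has an average within distance $2h$. The tangent coordinates of these averages lie one in each open orthant, so some convex combination has tangent coordinate zero. This combination belongs to $\hat\M$, and its normal component at $y$ is $O(h^2)$. Thus $d_H(\hat\M,\M)\lesssim h^2$. \qed

\subsection{Proof of Theorem~\ref{thm:had}}
The upper bound is Lemma~\ref{lem:pilot}. For the lower bound, use the design of Section~\ref{s:low} with $\delta\asymp n^{-1/(2\beta+p)}$. Let $K=\lceil\log n\rceil$ and $N=\lceil K\delta^{-\beta}\rceil$.

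\medskip\noindent\emph{Step 1: the space.}
Fix a smooth convex function $\lambda\ge0$ with $\lambda(t)=0$ for $t\le1/2$ and $\lambda(t)=t-1$ for $t\ge2$. Give the plane the metric with polar form
\[
dt^2+G^2d\theta^2,\qquad G=t+(1+\cos N\theta)\lambda(t).
\]
It is smooth and complete, and its curvature $-G_{tt}/G$ lies in $[-C,0]$. Take its product with $\R^{r-1}$, and let $\Omega$ be the ball of radius $6$ about the origin $o$. By Hessian comparison, $\Omega\in\mathfrak H$ for an $L$ that does not depend on $N$.

Put $w=N^{-1}\sin N\theta$ and $\phi=2\theta+w$. On $t>2$, the complex coordinate
\[
y=(t-1)e^{\ii\phi(\theta)}+\tfrac12+\ii\int_0^\theta e^{\ii\phi(\vartheta)}d\vartheta
\]
satisfies $y_t=e^{\ii\phi}$ and $y_\theta=\ii Ge^{\ii\phi}$, so it is a local isometry. The convex unit ball about the point $(t,\theta,0)=(4,0,0)$ is thereby identified with the Euclidean unit ball $\mathbb B$ about $y_*=(7/2,0)\in\mathbb C\times\R^{r-1}$. Since $\int_0^\theta e^{2\ii\vartheta}\sin(N\vartheta)\,d\vartheta=O(N^{-1})$, we have on this ball
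\[
y=(t-1)e^{\ii\phi}+\tfrac12e^{2\ii\theta}+O(N^{-2})=e^{\ii\phi}\big(t-\tfrac12-\tfrac{\ii}{2}w\big)+O(N^{-2}).
\]
It follows that $\theta=\frac12\arg y+O(N^{-1})$, and that the gradient of $t^2/2$ is
\[
te^{\ii\phi}=\big(|y|+\tfrac12\big)\frac{y}{|y|}\Big(1+\frac{\ii w}{2|y|}\Big)+O(N^{-2}).
\]
From now on, $y$ denotes a point of $\mathbb B$, including its last $r-1$ coordinates. We have shown that
\begin{equation}\label{eq:wig}
\tfrac12\nabla d^2(o,y)=a_0(y)+N^{-1}\sin\{N\theta(y)\}\,b(y)+O(N^{-2}).
\end{equation}
Here $a_0$ and $b$ are smooth and do not depend on $N$, and $b(y_*)$ is a positive multiple of $(\ii,0)$.

\medskip\noindent\emph{Step 2: noise laws.}
For a small fixed $\gamma>0$, put $U(y)=y+\frac\gamma2\nabla d^2(o,y)$ and $U_0(y)=y+\gamma a_0(y)$. Both maps differ from the identity by $O(\gamma)$ in $C^1$, uniformly in $N$, and so have Lipschitz inverses on a fixed ball about $y_*$. Fix a regular simplex in $\mathbb B$ centered at $y_*$. Let $\Pi_u$ put mass $\gamma/(1+\gamma)$ at $o$, and distribute the rest over the vertices according to the barycentric coordinates of $u$. For $u$ near $y_*$, these probabilities are affine in $u$ and bounded below. The gradient of $Ed^2(Y,\cdot)/2$ at $y\in\mathbb B$ is $\{U(y)-u\}/(1+\gamma)$. The \f mean of $\Pi_u$ is therefore $U^{-1}(u)$.

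\medskip\noindent\emph{Step 3: alternation.}
Let $\M_0=\Gamma(\R^r)$ be a small fixed torus through $y_*$ with normal direction $(1+\ii,0)$ there. For $y\in\M_0$ in a small fixed neighborhood $\mathcal N$ of $y_*$, choose a tangent vector $v_y$ close to $(1-\ii,0)$. Set
\[
u(\tau)=U_0(y)+\tau DU_0(y)v_y,\qquad y_\tau=U^{-1}\{u(\tau)\}.
\]
Then $y_\tau=y+O(\tau+N^{-1})$ for small $\tau\ge0$, and \eqref{eq:wig} gives
\[
y_\tau=y+\tau v_y-\gamma N^{-1}\sin\{N\theta(y_\tau)\}\,DU_0(y)^{-1}b(y)+O(\tau^2+N^{-2}).
\]
Let $0\le\tau\le C_3K/N$, with $C_3$ a large constant, so that the remainder is $o(N^{-1})$. The signed distance of $y_\tau$ from $\M_0$ is then
\[
c_yN^{-1}\sin\{N\theta(y_\tau)\}+o(N^{-1}),
\]
where $|c_y|$ is bounded away from zero. The derivative of $\arg y$ in the direction $v_y$ is also bounded away from zero. So for large $C_3$, the continuous function $N\theta(y_\tau)$ changes by at least $2\pi(K+3)$ over this range. The signed distance thus passes back and forth between $-c_1/N$ and $c_1/N$ at least $K+2$ times, for some fixed $c_1>0$.

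Let $\M_1$ be the normal graph over $\M_0$ of $c_1\chi/(2N)$, where $\chi\ge0$ is a fixed smooth function supported in $\mathcal N$ with maximum $1$. Then $d_H(\M_0,\M_1)\asymp1/N$, and each passage crosses both manifolds. For each $y\in\mathcal N$ we can therefore choose
\[
0\le\tau_0<\cdots<\tau_{K+1}\le C_3\delta^\beta\qquad\text{with}\qquad y_{\tau_i}\in\M_{i\bmod2}.
\]

\medskip\noindent\emph{Step 4: priors.}
For each cube let $y=\Gamma(\pi x_c)$. If $y\notin\mathcal N$, let $Y=y$ on the cube; this point lies on both manifolds. Otherwise, under hypothesis $j\in\{0,1\}$, draw an index $i\equiv j\pmod 2$ with probability $2|\alpha_i|$, where $\alpha_i$ are the weights \eqref{eq:dd} for the nodes of $y$. Do so independently across cubes, and let $Y\sim\Pi_{u(\tau_i)}$ throughout the cube. Then $m$ is constant on each cube, takes values in $\M_j$, and satisfies \eqref{eq:near}. This gives \ref{m3} and \ref{m4}. Since $\delta^\beta=o(\zeta)$, it also gives \ref{m5} for $a\ge\zeta$.

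In a randomized cube, the density of $\Pi_{u(\tau)}$ with respect to $\Pi_{u(0)}$ is $1+\tau\xi$, where $\xi$ is bounded and has mean zero under $\Pi_{u(0)}$. By \eqref{eq:dd}, the two priors on $\tau$ share their first $K$ moments. Given the predictors, the difference of the two mixture densities for the cube is therefore
\[
\sum_{|I|>K}\Delta_{|I|}\prod_{k\in I}\xi(Y_k),\qquad|\Delta_k|\le(C_3\delta^\beta)^k,
\]
where $I$ ranges over subsets of its $n_c$ observations. The terms are orthogonal, and $E\binom{n_c}{k}\le(n\delta^p)^k/k!$. The expected squared $L^2$ norm of the difference is thus at most
\[
\sum_{k>K}\frac{(Cn\delta^{p+2\beta})^k}{k!}=o(n^{-4}).
\]
Summing the resulting $L^1$ bounds over the $O(n)$ cubes shows that the total variation distance between the two mixtures tends to zero. Le Cam's two-point inequality now gives
\[
\mathcal R_n^+(\Omega)\gtrsim N^{-1}\asymp n^{-\beta/(2\beta+p)}/\log n .\tag*{\qed}
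\]
\end{document}
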